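# Sharp Dimension Bounds for Solution Sets of General Nonlinear Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Al-Shemas proved that two iterative methods for the general nonlinear quasi-variational inequality converge when two constants $k,t$ built from the data satisfy $t+2k<1$. The solution is then unique. We study how large the solution set in $\mathbb R^n$ can be on the whole square $0<k,t<1$. For Lipschitz operators and a semialgebraic convex set, its Hausdorff dimension is at most $n-\lceil n/N\rceil$, where the integer $N=N(k,t)$ is given by a ratio of elliptic integrals. For an arbitrary closed convex set, the same bound holds for rectifiable sets of solutions. Examples attain the bound for all $(k,t)$ outside an explicit null set. For $k=t$ one has $N=\lfloor \pi/(2\arccos k)\rfloor$.

**Keywords:** Quasi-variational inequalities, moving sets, projection methods, nonuniqueness, Poncelet's theorem, singular values.

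## 1 INTRODUCTION

In a quasi-variational inequality the constraint set moves with the unknown, and strong monotonicity no longer guarantees uniqueness. The usual remedy is to assume that the set moves slowly. Noor and Oettli [2] gave a condition of this kind, and Nesterov and Scrimali [3] weakened it. Wachsmuth [4] weakened it further for gradient operators, and showed by planar examples that his condition and that of [3] are sharp. Recent work on algorithms for moving sets still starts from the uniqueness result of [3]; see [5].

Al-Shemas [1] considered a problem with four nonlinear operators and analyzed a projection method and a Wiener-Hopf method for it. The six constants of that paper enter its convergence condition through two numbers $k$ and $t$, and the condition reads $t+2k<1$. We first observe that, in terms of $k$ and $t$, this is optimal for the Wiener-Hopf method, whereas for the projection method it can be replaced by $k^2+t^2<1$. This quarter disc is the form that the thresholds of [3,4] take here.

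Our subject is the rest of the square $0<k,t<1$. We show that the loss of uniqueness is the first in an infinite sequence of thresholds. We define an integer $N(k,t)$, put $d=n-\lceil n/N\rceil$, and prove the following for problems in $\mathbb R^n$.

* The solution set meets every $(d+1)$-dimensional Lipschitz surface in a null set. If the convex set is semialgebraic, the solution set has Hausdorff dimension at most $d$ (Theorem 5.1).
* If $k^2+t^2>1$ and $(k,t)$ lies outside an explicit null set, every nonempty compact subset of $\mathbb R^d$ is isometric to the solution set of a problem whose convex set is an ellipsoid (Theorem 5.2).

For example, in $\mathbb R^3$ a surface of solutions is impossible when $\sqrt{1-k^2}+\sqrt{1-t^2}>1$, and it can occur when this sum is less than $1$. We also obtain a sharp inequality for singular values (Corollary 4.1). We know of no earlier determination of any of these thresholds after the first.

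Sharpness is meant in terms of $k$ and $t$, not of the six constants separately. On the exceptional null set our upper and lower bounds can differ, and we make no claim about Hausdorff dimension for arbitrary convex sets.

The integer $N$ counts the lines in a Poncelet-type chain, and we compute it by the classical elliptic integral argument of Euler and Jacobi; see [6]. A related link between Poncelet polygons and compressions of matrices to hyperplanes is due to Gau and Wu [7] and Mirman [8].

## 2 PRELIMINARIES AND FORMULATION

Let $H$ be a real Hilbert space and $K\subset H$ a nonempty closed convex set with projection $P_K$. Given $T,A,g,m:H\to H$, put $K(u)=m(u)+K$. The problem is to find $u\in H$ such that

$$g(u)\in K(u),\qquad \langle Tu-A(u),\,v-g(u)\rangle\ge0\quad\forall v\in K(u).\tag{1}$$

We denote its solution set by $S$. In [1] the map $g$ is strongly monotone and Lipschitz, hence onto, so (1) is the problem studied there. Fix $\rho>0$ and set

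$$a=I-g+m,\qquad b=I-\rho(T-A).$$

**Definition 2.1.** Problem (1) is of *type* $(k,t)$ if $a$ is $k$-Lipschitz and $b$ is $t$-Lipschitz.

### SPECIAL CASES

I. Suppose, as in [1], that $T,g$ are strongly monotone with constants $\alpha,\eta$, and that $T,g,A,m$ are Lipschitz with constants $\beta,\sigma,\gamma,\nu$. Expanding squares shows that (1) is of type $(k,t)$ with

$$k=\nu+\sqrt{1-2\eta+\sigma^2},\qquad t=\gamma\rho+\sqrt{1-2\alpha\rho+\beta^2\rho^2}.\tag{2}$$

Condition (18) of [1], as used in the proofs there, is $t+2k<1$.

II. Multiplying $g,m,K$ by the same positive number does not change $S$. If this number and $\rho$ are small, then (2) gives $k,t<1$ whenever $\nu<\eta$ and $\gamma<\alpha$. Our upper bounds therefore apply to all such problems in $\mathbb R^n$.

III. If $g=I$, $A=0$ and $\rho=\alpha/\beta^2$, then $k^2+t^2<1$ becomes $\nu<\alpha/\beta$, the condition of [3]. If $T$ is also a gradient, the choice $\rho=2/(\alpha+\beta)$ allows $t=(\beta-\alpha)/(\beta+\alpha)$ and gives the condition of [4].

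IV. If $T=g=I$ and $\rho=1$, then $a=m$ and $b=A$, and (2) gives $k=\nu$, $t=\gamma$. Our examples of large solution sets have this form. Taking $K=H$, $A=I$, or $K=\{0\}$, $m=I$, shows that $S=H$ is possible once $t\ge1$ or $k\ge1$.

From now on $0<k,t<1$. Put

$$y(u)=u-a(u),\qquad z(u)=b(u)-u,\qquad w(u)=y(u)+z(u).$$

Problem (1) says that $z(u)$ is normal to $K$ at $y(u)$. Hence

$$u\in S\iff y(u)=P_Kw(u)\iff u=\Phi(u):=a(u)+P_K\big(b(u)-a(u)\big).\tag{3}$$

We need two facts about projections. The first is standard [9]. The last step in the proof of the second is a case of Krein's extension theorem [10].

**Lemma 2.1.** *The map $P_K$ is the gradient of a $C^1$ function, and*

$$\|P_Kw-P_Kw'\|^2\le\langle P_Kw-P_Kw',\,w-w'\rangle\quad\forall w,w'\in H.$$

**Lemma 2.2.** *Let $H=\mathbb R^n$, let $L$ be a subspace, and let $B:L\to\mathbb R^n$ be linear. Suppose that, for some $w_0$ and every $v\in L$,*

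$$P_K(w_0+\varepsilon v)=P_Kw_0+\varepsilon Bv+o(\varepsilon)\quad\text{as }\varepsilon\downarrow0.$$

*Then $B$ is the restriction of a symmetric matrix $D$ with $0\le D\le I$.*

**Proof.** The fields $v\mapsto (P_K(w_0+\varepsilon v)-P_Kw_0)/\varepsilon$ are gradients and are bounded by $\|v\|$. Integrate them around the triangle with vertices $0,v,v'\in L$. Dominated convergence gives $\langle Bv,v'\rangle=\langle Bv',v\rangle$, so the compression $C:L\to L$ of $B$ is symmetric.

By Lemma 2.1, $\|Bv\|^2\le\langle Cv,v\rangle$. Thus $J(C^{1/2}v)=Bv$ defines a map of norm at most $1$ on the range of $C^{1/2}$. Extend it by zero on the orthogonal complement in $\mathbb R^n$. For $v,v'\in L$,

$$\langle J^{\top}v,C^{1/2}v'\rangle=\langle v,Bv'\rangle=\langle C^{1/2}v,C^{1/2}v'\rangle .$$

Hence $J^\top v=C^{1/2}v$, and $D=JJ^\top$ has the required properties. $\square$

We now define the integer that governs the problem. Put $p=1-k^2$, $q=1-t^2$, and for $s\ge0$ let

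$$h(s)=ps^2+2s+q,\qquad \Lambda(s)=h(s)^2-4k^2t^2s^2,\qquad \ell(s)=\int_0^s\frac{d\tau}{\sqrt{\Lambda(\tau)}}.$$

Since $kt<1$, the quartic $\Lambda$ is positive on $[0,\infty)$ and $\ell(\infty)$ is finite.

**Definition 2.2.** If $k^2+t^2<1$, put $\kappa=0$. Otherwise put

$$s_*=\frac{2q}{k^2+t^2-1}\in(0,\infty],\qquad \kappa=\frac{\ell(\infty)}{\ell(s_*)}.$$

In both cases let

$$N=\lfloor\kappa\rfloor+1,\qquad d=n-\lceil n/N\rceil .\tag{4}$$

Thus $\kappa=1$ exactly on the circle $k^2+t^2=1$. Outside the circle, $\kappa>1$ and $\kappa$ is real analytic in $(k,t)$.

**Lemma 2.3.** *(i) $\kappa\ge2$ if and only if $\sqrt p+\sqrt q\le1$, and the equality cases coincide.*

*(ii) If $k=t=\cos\chi$ with $0<\chi\le\pi/4$, then $\kappa=\pi/(2\chi)-1$. Consequently $N(k,k)=\lfloor\pi/(2\arccos k)\rfloor$ for all $0<k<1$.*

**Proof.** (i) Both conditions imply $k^2+t^2>1$. The involution $s\mapsto q/(ps)$ preserves the measure $ds/\sqrt\Lambda$, so $\ell(\sqrt{q/p})=\ell(\infty)/2$. Hence $\kappa\ge2$ means $s_*\le\sqrt{q/p}$, that is, $2\sqrt{pq}\le1-p-q$.

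(ii) Here $\Lambda=p(1+s)^2\big(p(1+s)^2+4k^2s\big)$. With $v=(s-1)/(s+1)$,

$$\frac{ds}{\sqrt\Lambda}=\frac{d\arcsin(kv)}{2k\sqrt p}.$$

At $s=0,\ s_*,\ \infty$ we have $kv=-\cos\chi,\ -\cos3\chi,\ \cos\chi$. The corresponding values of $\arcsin(kv)$ are $\chi-\frac\pi2$, $3\chi-\frac\pi2$ and $\frac\pi2-\chi$. So $\kappa=(\pi-2\chi)/(2\chi)$. $\square$

In particular $\kappa$ is not constant on the connected region $k^2+t^2>1$, so the pairs with $\kappa\in\{2,3,\dots\}$ form a null set.

## 3 ITERATIVE METHODS

This section locates the limits of the two convergence theorems of [1]. Throughout, $\alpha_i\in[0,1]$ and $\sum\alpha_i=\infty$.

### 3.1 Projection Method

**Algorithm 3.1** ([1]). Given $u_0$, compute $u_{i+1}=(1-\alpha_i)u_i+\alpha_i\Phi(u_i)$.

**Lemma 3.1.** *If (1) is of type $(k,t)$ with $k^2+t^2<1$, then it has exactly one solution, and Algorithm 3.1 converges to it.*

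**Proof.** Let $\hat\Phi,\hat a,\hat b$ be the increments of $\Phi,a,b$ between two points. Lemma 2.1 gives $\langle\hat\Phi-\hat a,\hat\Phi-\hat b\rangle\le0$. Also

$$\|\hat\Phi\|^2+\|\hat\Phi-\hat a-\hat b\|^2=\|\hat a\|^2+\|\hat b\|^2+2\langle\hat\Phi-\hat a,\hat\Phi-\hat b\rangle .$$

So $\Phi$ is a contraction with constant $c=\sqrt{k^2+t^2}$. Step $i$ multiplies the distance to its fixed point by at most $1-(1-c)\alpha_i$. $\square$

**Example 3.1.** Let $k^2+t^2=1$ and $e=(t,k)\in\mathbb R^2$. In special case IV take

$$K=\mathbb R\times\{0\},\qquad A(u)=(t\langle e,u\rangle,0),\qquad m(u)=(0,k\langle e,u\rangle).$$

Then $\Phi(u)=\langle e,u\rangle e$, so $S$ is a line. Products of this example give solution spaces of dimension $\lfloor n/2\rfloor$ in $\mathbb R^n$. If the signs of $A$ and $m$ are reversed, the solution is unique, but Algorithm 3.1 with $\alpha_i=1$ and $u_0=e$ oscillates.

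### 3.2 Wiener-Hopf Method

**Algorithm 3.2** ([1]). Given $\zeta_0$, solve $g(u_i)=P_{K(u_i)}\zeta_i$ and compute

$$\zeta_{i+1}=(1-\alpha_i)\zeta_i+\alpha_i\big[g(u_i)-\rho Tu_i+\rho A(u_i)\big].$$

**Example 3.2.** Let $H=K=\mathbb R$, $g=(1-k)I$, $T=I$, $A=-tI$, $m=0$ and $\rho=\alpha_i=1$. Formula (2) returns the given $k,t$, and

$$\zeta_{i+1}=-\frac{k+t}{1-k}\,\zeta_i .$$

For $\zeta_0\neq0$ this converges only if $t+2k<1$. So no weaker condition on $(k,t)$ suffices in [1, Theorem 4.2].

## 4 THE LINEARIZED PROBLEM

On triples $(x,y,z)\in(\mathbb R^n)^3$ consider the quadratic forms

$$Q_1=\|x-y\|^2-k^2\|x\|^2,\qquad Q_2=\|x+z\|^2-t^2\|x\|^2 .$$

For a problem of type $(k,t)$, both are nonpositive on every increment of $(u,y(u),z(u))$. For a symmetric matrix $D$ with $0\le D\le I$, let

$$G_D=\{(x,Dw,(I-D)w):x,w\in\mathbb R^n\}.$$

Call a subspace $V$ *admissible* if it lies in some $G_D$ and $Q_1,Q_2\le0$ on $V$. On such a subspace $x=0$ forces $y=z=0$, so $y$ and $z$ are linear functions of $x$. We shall show that the largest dimension of an admissible subspace is $d$.

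### 4.1 A Pencil of Quadratic Forms

First let $n=1$. For $0<r<\infty$ put $R_r=Q_1+rQ_2$. Let $\Pi_s\subset\mathbb R^3$ be the plane $z=sy$ for $0\le s<\infty$, and let $\Pi_\infty$ be the plane $y=0$. Define

$$r_-(s)=\frac{2k^2}{h(s)+\sqrt{\Lambda(s)}},\qquad r_+(s)=\frac{h(s)+\sqrt{\Lambda(s)}}{2t^2s^2}.$$

The two factors $h\pm2kts$ of $\Lambda$ increase with $s$, and they decrease after division by $s^2$. Thus $r_\pm$ extend to continuous strictly decreasing bijections

$$r_-:[0,\infty]\to[0,k^2/q],\qquad r_+:[0,\infty]\to[p/t^2,\infty],$$

and $r_-<r_+$. Note that $k^2/q<p/t^2$ exactly when $k^2+t^2<1$.

**Lemma 4.1.** *Let $s\in[0,\infty]$ and $0<r<\infty$.*

*(i) If $r_-(s)<r<r_+(s)$, then $R_r$ is positive definite on $\Pi_s$.*

*(ii) If $r=r_-(s)$, the kernel of the form $R_r|_{\Pi_s}$ contains a vector with $Q_2=1$. If $r=r_+(s)$, it contains a vector with $Q_2=-1$.*

**Proof.** For finite $s$,

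$$R_r(x,y,sy)=(p+rq)x^2-2(1-rs)xy+(1+rs^2)y^2 .$$

The determinant of this form is

$$\Delta(r,s)=-t^2s^2r^2+h(s)r-k^2=r(p-t^2r)s^2+2rs+rq-k^2.\tag{5}$$

On $\Pi_\infty$, in the coordinates $(x,z)$, the determinant is $\Delta(r,\infty)=r(p-t^2r)$. In every case $\Delta(\cdot,s)$ is positive between $r_-(s)$ and $r_+(s)$, and has a simple zero at each of these points that lies in $(0,\infty)$. This proves (i).

Suppose $\Delta(r_0,s)=0$. Let $\xi$ minimize $R_{r_0}$ among the vectors $(x,1,s)$, or among the vectors $(x,0,1)$ if $s=\infty$. The minimum of $R_r$ over these vectors is $\Delta(r,s)/(p+rq)$. So the positive semidefinite form $R_{r_0}|_{\Pi_s}$ vanishes at $\xi$, and $\xi$ lies in its kernel.

The affine function $r\mapsto R_r(\xi)$ lies above this minimum and touches it at $r_0$. Comparing derivatives,

$$Q_2(\xi)=\frac{\partial_r\Delta(r_0,s)}{p+r_0q}.$$

This is positive if $r_0=r_-(s)$ and negative if $r_0=r_+(s)$. Rescaling $\xi$ gives (ii). $\square$

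**Lemma 4.2.** *Let $k^2+t^2\ge1$ and $0\le\lambda\le\mu\le\infty$.*

*(i) If $\ell(\mu)-\ell(\lambda)<\ell(s_*)$, then $r_-(\lambda)<r_+(\mu)$.*

*(ii) If $\ell(\mu)-\ell(\lambda)=\ell(s_*)$, then $r_-(\lambda)=r_+(\mu)$.*

**Proof.** For $r\in[p/t^2,k^2/q]$ define $\lambda_r<\mu_r$ by $r_-(\lambda_r)=r=r_+(\mu_r)$. We claim that

$$\ell(\mu_r)-\ell(\lambda_r)=\ell(s_*).\tag{6}$$

At $r=k^2/q$ we have $\lambda_r=0$ and $\mu_r=s_*$, by (5) and the identity $k^2t^2-pq=k^2+t^2-1$. For interior $r$, the numbers $\lambda_r,\mu_r$ are the two roots of the quadratic $\Delta(r,\cdot)$. Hence

$$\partial_s\Delta(r,\lambda_r)=-\partial_s\Delta(r,\mu_r)\ne0 .$$

The quadratic formula in the variable $r$ gives

$$\partial_r\Delta(r,\lambda_r)=\sqrt{\Lambda(\lambda_r)},\qquad \partial_r\Delta(r,\mu_r)=-\sqrt{\Lambda(\mu_r)} .$$

By implicit differentiation, $\ell(\lambda_r)$ and $\ell(\mu_r)$ both have derivative $-1/\partial_s\Delta(r,\lambda_r)$. Together with continuity, this proves (6).

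Now put $r=r_-(\lambda)$. If $r\ge p/t^2$, then $\lambda=\lambda_r$. By (6), the hypotheses of (i) and (ii) mean $\mu<\mu_r$ and $\mu=\mu_r$ respectively, and the conclusions follow.

If $r<p/t^2$, then $r<r_+(\mu)$, which gives (i). In this case $\lambda>\lambda_{p/t^2}$ and $\mu_{p/t^2}=\infty$, so (6) shows that the hypothesis of (ii) cannot hold. $\square$

### 4.2 Admissible Subspaces

For general $n$, the forms $Q_1,Q_2$ are sums of their one-dimensional versions over the coordinate triples $(x_i,y_i,z_i)$ in any orthonormal basis. Suppose $D=\operatorname{diag}(\delta_i)$ in this basis, and put $s_i=(1-\delta_i)/\delta_i\in[0,\infty]$. A vector lies in $G_D$ exactly when its $i$th triple lies in $\Pi_{s_i}$ for every $i$.

**Lemma 4.3.** *For every symmetric $D$ with $0\le D\le I$ there is a subspace $E\subset\mathbb R^n$ with $\dim E\ge\lceil n/N\rceil$ and the following property. If $x\in\mathbb R^n$, $w\in E$, and $Q_1,Q_2\le0$ at $(x,Dw,(I-D)w)$, then $x=w=0$.*

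**Proof.** Diagonalize $D$. We first find $r$ such that $r_-(s_i)<r<r_+(s_i)$ for at least $\lceil n/N\rceil$ indices $i$.

If $k^2+t^2<1$, any $r\in(k^2/q,p/t^2)$ works for all indices. Otherwise divide $[0,\ell(\infty)]$ into $N$ equal intervals. Each is shorter than $\ell(s_*)$, because $\kappa<N$. One of them contains $\ell(s_i)$ for at least $\lceil n/N\rceil$ indices. Let $\lambda$ and $\mu$ be the least and greatest of these $s_i$. By Lemma 4.2(i) we can choose $r\in(r_-(\lambda),r_+(\mu))$, and this $r$ works because $r_\pm$ are decreasing.

Let $E$ be spanned by the corresponding eigenvectors, and let $w\in E$. On each selected coordinate triple, $R_r$ is positive definite by Lemma 4.1(i). Every other triple has the form $(x_i,0,0)$ and contributes $(p+rq)x_i^2$. So $Q_1+rQ_2>0$ unless $x=w=0$. $\square$

The next lemma shows that this counting argument loses nothing.

**Lemma 4.4.** *Let $1\le M\le N$. There are a diagonal $M\times M$ matrix $D$, with entries in $[0,1]$ and last entry $0$, and a subspace $V\subset G_D$ of dimension $M-1$ on which $Q_1$ and $Q_2$ vanish identically.*

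**Proof.** The case $M=1$ is trivial. Let $M\ge2$. Since $M-1\le\kappa$, we can choose

$$0\le s_1<\dots<s_M=\infty\quad\text{with}\quad \ell(s_{j+1})-\ell(s_j)=\ell(s_*).$$

Put $D=\operatorname{diag}(1/(1+s_j))$. By Lemma 4.2(ii),

$$r_j:=r_-(s_j)=r_+(s_{j+1}),\qquad 1\le j<M .$$

These numbers are finite, positive and distinct. By Lemma 4.1(ii), choose $\xi_j$ in the kernel of $R_{r_j}|_{\Pi_{s_j}}$ and $\xi_j'$ in the kernel of $R_{r_j}|_{\Pi_{s_{j+1}}}$, with

$$Q_2(\xi_j)=1,\qquad Q_2(\xi_j')=-1 .$$

Let $v_j\in G_D$ have $j$th triple $\xi_j$, $(j+1)$th triple $\xi_j'$, and all other triples zero. The $v_j$ are linearly independent. We have $Q_2(v_j)=0$ and $R_{r_j}(v_j)=0$, so also $Q_1(v_j)=0$.

It remains to check the associated bilinear forms on pairs $v_i\ne v_j$. Vectors that are not consecutive have disjoint supports. The vectors $v_j,v_{j+1}$ overlap in one triple, where they equal $\xi_j'$ and $\xi_{j+1}$. Both of these lie in the plane $\Pi_{s_{j+1}}$. On this plane the first is in the kernel of $R_{r_j}$ and the second is in the kernel of $R_{r_{j+1}}$. Therefore

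$$Q_1(\xi_j',\xi_{j+1})+r\,Q_2(\xi_j',\xi_{j+1})=0\quad\text{for }r=r_j\text{ and }r=r_{j+1}.$$

Since $r_j\neq r_{j+1}$, both bilinear terms vanish. Take $V$ to be the span of the $v_j$. $\square$

For instance, let $k=t=\sqrt3/2$ and $M=3$. Then $D=\operatorname{diag}(1,\frac12,0)$, and $V$ is spanned by

$$\begin{aligned}(x,y,z)&=\big((\sqrt8,-2,0),\ (\sqrt8,1,0),\ (0,1,0)\big),\\ (x,y,z)&=\big((0,2,-\sqrt8),\ (0,1,0),\ (0,1,\sqrt8)\big).\end{aligned}$$

**Theorem 4.1.** *For all $0<k,t<1$ and all $n$, the largest dimension of an admissible subspace of $(\mathbb R^n)^3$ is $d=n-\lceil n/N\rceil$.*

**Proof.** Let $V\subset G_D$ be admissible, and take $E$ from Lemma 4.3. The map $(x,y,z)\mapsto y+z$ induces an injection of $V$ into $\mathbb R^n/E$, so $\dim V\le d$.

Conversely, split the $n$ coordinates into $\lceil n/N\rceil$ nonempty blocks of size at most $N$. The direct sum of the subspaces given by Lemma 4.4 is admissible and has dimension $d$. $\square$

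**Corollary 4.1.** *Let $U_1,U_2$ be real $n\times n$ matrices of norm at most $1$, let $D$ be symmetric with $0\le D\le I$, and let $1\le j<n$. The $j$th largest singular value of $\Psi=(I-D)U_1+DU_2$ is at most*

$$\sec\frac{\pi}{2\lceil n/(n-j)\rceil}.$$

*For each $n$ and $j$ this bound is attained.*

**Proof.** Let $0<k=t<1$. If the $j$th singular value is at least $1/k$, there is a matrix $U$ with $\|U\|\le k$ such that $\Psi U$ is the identity on a $j$-dimensional subspace $L$. The triples

$$(x,\ x-U_1Ux,\ U_2Ux-x),\qquad x\in L,$$

then form an admissible subspace of $G_D$.

Conversely, given an admissible subspace of dimension $j$, define $U_1x=(x-y)/k$ and $U_2x=(x+z)/k$ on its $x$-projection, and extend both by zero on the orthogonal complement. Then $\Psi x=x/k$ on that projection.

So the $j$th singular value can be at least $1/k$ exactly when $j\le d$, that is, when $N(k,k)\ge\lceil n/(n-j)\rceil$. Now apply Lemma 2.3(ii). $\square$

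## 5 DIMENSION THEOREMS

We return to the nonlinear problem, with $H=\mathbb R^n$.

**Theorem 5.1.** *Let (1) be of type $(k,t)$ with $0<k,t<1$, and let $d$ be given by (4).*

*(i) For every Lipschitz map $f:\mathbb R^{d+1}\to\mathbb R^n$, the set $S\cap f(\mathbb R^{d+1})$ has $(d+1)$-dimensional Hausdorff measure zero. In particular, $S$ contains no $C^1$ submanifold of dimension greater than $d$.*

*(ii) If $K$ is semialgebraic, then $S$ is a countable union of Lipschitz images of subsets of $\mathbb R^d$. In particular, its Hausdorff dimension is at most $d$.*

**Proof.** (i) Let $\Omega=f^{-1}(S)$, a closed set. By the theorems of Lebesgue and Rademacher [11], almost every $\omega\in\Omega$ is a density point of $\Omega$ at which $f$, $y\circ f$ and $z\circ f$ are differentiable. Fix such a point, call the three derivatives $X,Y,Z$, and put $w_0=w(f(\omega))$.

For every $v\in\mathbb R^{d+1}$, the set $\Omega$ contains points $\omega+\varepsilon v+o(\varepsilon)$ as $\varepsilon\downarrow0$. By (3) and the Lipschitz continuity of $P_K$,

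$$P_K\big(w_0+\varepsilon(Y+Z)v\big)=P_Kw_0+\varepsilon Yv+o(\varepsilon).$$

Thus $Yv$ depends only on $(Y+Z)v$, and it does so linearly. Lemma 2.2 gives a symmetric $D$ with $0\le D\le I$ and $Y=D(Y+Z)$. Hence the subspace of triples $(Xv,Yv,Zv)$ lies in $G_D$.

The forms $Q_1,Q_2$ are nonpositive on this subspace, because its elements are limits of rescaled increments. By Theorem 4.1, $\operatorname{rank}X\le d$. The Jacobian of $f$ therefore vanishes almost everywhere on $\Omega$, and the area formula [11] proves (i).

(ii) For $u,u'\in S$, relation (3) gives

$$(1-k)\|u-u'\|\le\|y(u)-y(u')\|\le\|w(u)-w(u')\|.\tag{7}$$

So $S$ is a Lipschitz image of $w(S)$, and it suffices to prove the assertion for $w(S)$.

The map $P_K$ is semialgebraic. By $C^1$ cell decomposition [12, Chapter 7], $\mathbb R^n$ is a finite union of embedded $C^1$ submanifolds $\Sigma$ such that each restriction $P_K|_\Sigma$ is $C^1$. Fix $\Sigma$ and $w_0\in\Sigma\cap w(S)$. Since $P_K$ is Lipschitz, Lemma 2.2 applies to the tangent space of $\Sigma$ at $w_0$ and the differential of $P_K|_\Sigma$. Let $D$ be the resulting matrix, take $E$ from Lemma 4.3, and let $\pi$ be the orthogonal projection onto $E^\perp$.

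We claim that, for some $c>0$,

$$\|\pi(w-w')\|\ge c\|w-w'\|$$

for all $w,w'\in\Sigma\cap w(S)$ near $w_0$. Suppose not. Then there are $u_i,u_i'\in S$ such that $w_i=w(u_i)$ and $w_i'=w(u_i')$ are distinct points of $\Sigma$ tending to $w_0$, and

$$\frac{w_i-w_i'}{\|w_i-w_i'\|}\to v\in E,\qquad\|v\|=1 .$$

Because $\Sigma$ and $P_K|_\Sigma$ are $C^1$, the vector $v$ is tangent to $\Sigma$ and

$$\frac{y(u_i)-y(u_i')}{\|w_i-w_i'\|}=\frac{P_Kw_i-P_Kw_i'}{\|w_i-w_i'\|}\to Dv .$$

By (7), a subsequence of $(u_i-u_i')/\|w_i-w_i'\|$ converges to some $x$. Then $Q_1,Q_2\le0$ at $(x,Dv,(I-D)v)$, contrary to Lemma 4.3. This proves the claim.

Hence a neighbourhood of $w_0$ in $\Sigma\cap w(S)$ is a Lipschitz image of a subset of $E^\perp$, and $\dim E^\perp\le d$. Countably many such neighbourhoods cover $\Sigma\cap w(S)$. $\square$

We now construct the matching examples.

**Theorem 5.2.** *Let $0<k,t<1$ and $n\ge2$. Let $M\ge2$ be an integer with $M-1<\kappa(k,t)$, and put $d'=n-\lceil n/M\rceil$. For every nonempty compact set $C\subset\mathbb R^{d'}$ there are a solid ellipsoid $K\subset\mathbb R^n$, a $k$-Lipschitz map $m$ and a $t$-Lipschitz map $A$ such that the solution set of (1), with $T=g=I$, is the image of $C$ under a linear isometry.*

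**Proof.** *Step 1: linear data.* By continuity, choose $k'<k$ and $t'<t$ with $\kappa(k',t')>M-1$. Apply Lemma 4.4 for $(k',t')$ to $\lceil n/M\rceil$ nonempty blocks of size at most $M$. This gives a diagonal matrix $D=\operatorname{diag}(\delta_1,\dots,\delta_{n-1},0)$ and a subspace of $G_D$ of dimension $d'$ that is admissible for $(k',t')$.

Parametrize this subspace as

$$\big(Xv,\ DWv,\ (I-D)Wv\big),\qquad v\in\mathbb R^{d'},$$

where $X$ is a linear isometry and $W$ is linear. Then

$$\|X-DW\|<k,\qquad \|X+(I-D)W\|<t.\tag{8}$$

Keep $X$ and $W$ fixed, and perturb $\delta_1,\dots,\delta_{n-1}$ so that they lie in $(0,1)$ and (8) still holds.

*Step 2: the ellipsoid.* Put $c_i=\delta_i/(1-\delta_i)$ for $i<n$ and $c_n=1$. Let

$$K=\Big\{y:\sum_i y_i^2/c_i\le1\Big\},\qquad w_0=(0,\dots,0,2).$$

For $w\notin K$, the Lagrange conditions give

$$(P_Kw)_i=\frac{c_iw_i}{c_i+\tau},\quad\text{where }\tau>0\text{ solves }\sum_i\frac{c_iw_i^2}{(c_i+\tau)^2}=1 .$$

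At $w_0$ we have $\tau=1$, and $P_K$ is smooth nearby by the implicit function theorem. For $i<n$, the $i$th row of $P_K'(w_0)$ equals that of $D$, since the $i$th coordinate of $w_0$ vanishes. The last row is zero, since $(P_Kw)_n$ is maximal at $w_0$. Thus $P_K'(w_0)=D$.

*Step 3: the operators.* Define

$$m_0(v)=Xv-P_K(w_0+Wv),\qquad A_0(v)=m_0(v)+w_0+Wv .$$

Then, identically in $v$,

$$m_0(v)+P_K\big(A_0(v)-m_0(v)\big)=Xv.\tag{9}$$

The derivatives of $m_0$ and $A_0$ at $0$ are the two matrices in (8). So, for some $\varepsilon>0$, these maps are Lipschitz with constants $k/(1+\varepsilon)$ and $t/(1+\varepsilon)$ on a closed ball $B$ centred at $0$. Dilating $K$ and $w_0$ by a common factor dilates $B$ and leaves the constants unchanged. We may therefore assume $C\subset B$.

For any $(1+\varepsilon)$-Lipschitz map $f:\mathbb R^{d'}\to B$, put

$$m(u)=m_0\big(f(X^\top u)\big),\qquad A(u)=A_0\big(f(X^\top u)\big).$$

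These maps are $k$-Lipschitz and $t$-Lipschitz on $\mathbb R^n$. With $T=g=I$ and $\rho=1$, identity (9) gives

$$\Phi(u)=Xf(X^\top u).$$

By (3), $S$ is the image under $X$ of the fixed point set of $f$.

*Step 4: the choice of $f$.* Fix $v_0\in C$ and, for $v\in B$, put

$$f(v)=v+\theta\operatorname{dist}(v,C)\,(v_0-v),\qquad 0<2\theta\operatorname{diam}B\le\min(1,\varepsilon).$$

This is a $(1+\varepsilon)$-Lipschitz map of $B$ into itself whose fixed point set is $C$. Extend it to $\mathbb R^{d'}$ by first projecting onto $B$. This adds no fixed points, so $S=X(C)$. $\square$

**Corollary 5.1.** *Let $0<k,t<1$ and $\kappa(k,t)\notin\{2,3,\dots\}$. Among problems (1) of type $(k,t)$ in $\mathbb R^n$ with semialgebraic $K$, the largest Hausdorff dimension of the solution set is exactly*

$$n-\Big\lceil\frac{n}{\lfloor\kappa\rfloor+1}\Big\rceil .$$

*It is attained with $T=g=I$, $\rho=1$, $\nu=k$ and $\gamma=t$. If $\kappa\in\{2,3,\dots\}$, the supremum of the dimensions lies between $n-\lceil n/\kappa\rceil$ and $n-\lceil n/(\kappa+1)\rceil$.*

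**Proof.** The upper bounds are Theorem 5.1(ii). If $\kappa=0$ or $n=1$, then $d=0$, which is attained with $A=m=0$. If $\kappa=1$, use Example 3.1. In the remaining cases apply Theorem 5.2 with $M=\lceil\kappa\rceil$ and $C$ a ball. $\square$

**Remark 5.1.** Polyhedral sets, such as the line used in [4], cannot reveal the thresholds after the first. Suppose $K$ is a polyhedron, $u\in S$, and $y(u)$ lies in the relative interior of a face of dimension $j$. Then $z(u)$ lies in the $(n-j)$-dimensional subspace orthogonal to that face. Both $y$ and $z$ are bi-Lipschitz maps, because $k,t<1$. Hence $S$ has Hausdorff dimension at most $\lfloor n/2\rfloor$ throughout the square.
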